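# UNIVERSAL SUMMANDS FOR UPPER SLICE CONVERGENCE AND WEAKLY K-ANALYTIC SPACES

Claude

*Autonomous unpublished manuscript*

Call a closed proper convex function $g$ on a real Banach space $X$ *universal* if upper slice convergence passes through addition at every pair $(f,g)$ of such functions with proper sum. Equivalently, $(f+g)^{**}=f^{**}+g^{**}$ on $X^{**}$ for all these pairs. We characterise the universal functions, and also those $g$ for which the formula holds whenever the two domains meet and their difference generates a dense cone. The familiar universal functions have a point of continuity or have boundedly weakly compact level sets. We prove that a universal function with neither property exists if and only if $X$ is non-reflexive and weakly K-analytic. Thus there is one on every non-reflexive separable Banach space, and none on $\ell^\infty$.

## 1. INTRODUCTION

Slice convergence extends Mosco convergence to non-reflexive spaces in a way that keeps conjugation continuous [2]. It is not preserved by addition, and sum theorems for it have been proved under various qualification conditions [7, 14, 19]. Wenczel and Eberhard [19] treat its two halves separately. One half, epi-upper-semicontinuity, can be lost under addition even in the plane. The other, upper slice convergence, survives all proper sums in a reflexive space. To preserve it in a general space they assume [19, Lemma 4.10] that the limit functions satisfy

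$$\overline{f^*\,\square\,g^*}^{\,w^*}=\overline{f^*\,\square\,g^*}^{\,\|\cdot\|}.\tag{1.1}$$

We refer to (1.1) as the *closure condition*. For a proper sum it is also necessary (Lemma 2.1), and by conjugation it is the same as

$$(f+g)^{**}=f^{**}+g^{**}\quad\text{on }X^{**}.\tag{1.2}$$

One aim of [19] is to find hypotheses that bear on a single summand. Lemma 4.12 of that paper is of this kind: if the bounded parts of $\operatorname{dom}g$ are relatively weakly compact, then (1.1) holds for *every* closed convex $f$ with $f+g$ proper. Let us call a function with the latter property *universal*. On a Banach space, a closed proper convex function with open domain is also universal. Which functions are universal, and must each of them have either weak compactness or a point of continuity? One may ask similar questions when $f$ is restricted by the qualification used in the main sum theorem of [19],

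$$\overline{\operatorname{cone}}\,(\operatorname{dom}f-\operatorname{dom}g)=X.\tag{1.3}$$

Second conjugates of sums, maxima and compositions have since been computed under qualification conditions by Fitzpatrick and Simons [10, 11], Boţ and Wanka [4] and Zălinescu [21]. Countable sums are considered in [6]. We know of no earlier description of the universal functions.

Section 3 gives one, in an arbitrary Banach space, both with and without (1.3). It compares the points of $\operatorname{dom}g^{**}$ outside $X$ with certain weak* null sequences of approximate normals to $g$. Weak compactness excludes the points, and the compactly epi-Lipschitz hypothesis of [19] excludes the sequences. So both hypotheses make the criterion for (1.3) hold vacuously.

Section 4 determines when it can hold non-vacuously. Our main result, Theorem 4.4, states that *a Banach space carries a universal function with no point of continuity, and with level sets that are not all boundedly weakly compact, exactly when it is non-reflexive and weakly K-analytic* in the sense of Talagrand [18]. The expected dichotomy therefore fails in $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$, but holds in $\ell^\infty$ and in the space of measures on $[0,1]$. Section 5 applies the criterion in $\ell^1$.

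## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. For $A\subseteq X$ we write $\widetilde A$ for its weak* closure in $X^{**}$, $\delta_A$ for its indicator and $S(A,\cdot)$ for its support function. The class of closed proper convex functions is $\Gamma(X)$. For $f\in\Gamma(X)$ the second conjugate $f^{**}$ is taken on $X^{**}$. It is weak* lower semicontinuous, it extends $f$, and its domain lies in $\widetilde{\operatorname{dom}f}$. A *point of continuity* of $f$ is a point at which $f$ is finite and continuous.

**DEFINITION 2.1:** Let $W$ be a topological space and $w\in W$. A family $\{f_v\}_{v\in W}$ in $\Gamma(X)$ is *upper slice convergent* to $f\in\Gamma(X)$ as $v\to w$ if, whenever $\eta>f^*(y^*)$ and $\rho>0$, we have $f_v>\langle\cdot,y^*\rangle-\eta$ on $\rho B_X$ for all $v$ near $w$.

This restates [19, Definition 3.3]. Slice convergence requires in addition that $\operatorname{epi}f\subseteq\liminf_v\operatorname{epi}f_v$, which is automatic when $f_v\le f$.

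**DEFINITION 2.2:** A pair $(f,g)$ in $\Gamma(X)$ is *proper* if the domains meet. It is *weakly qualified* if it is proper and satisfies (1.3), and *qualified* if $\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)=X$.

We use the following known results.

**(A)** For a qualified pair, $(f+g)^*=f^*\square g^*$ [1]. Hence (1.1) and (1.2) hold.

**(B)** If $g\in\Gamma(X)$ and $\operatorname{cone}(\operatorname{dom}g-x)=X$, then $x$ is a point of continuity of $g$. The difference of two closed bounded convex sets has the same interior as its closure. See [20].

**(C)** $X$ is weakly K-analytic if and only if it is covered by weakly compact sets $K_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, with $K_\alpha\subseteq K_\beta$ whenever $\alpha\le\beta$ coordinatewise [5, 18]. The reader may take this as the definition. Weakly compactly generated spaces, in particular separable spaces, are weakly K-analytic. A weakly K-analytic space is weakly Lindelöf and has a weak* sequentially compact dual ball [8, 18].

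**(D)** If $X^*$ contains an isomorphic copy of $\ell^1$, then $X$ has an infinite-dimensional separable quotient [12, 16].

**LEMMA 2.1.** *For a proper pair $(f,g)$ the following are equivalent:*

1. *the closure condition (1.1);*
2. *the formula (1.2);*
3. *whenever $f_v\to f$ and $g_v\to g$ in the upper slice sense, with $f_v+g_v$ proper, also $f_v+g_v\to f+g$ in the upper slice sense;*
4. *$f_n+g$ slice converges to $f+g$, where $f_n:=f\,\square\,n\|\cdot\|$ for large $n$.*

PROOF: The convex function $f^*\square g^*$ has a weak* continuous affine minorant. Its weak* closure is $(f+g)^*$, and its norm closure has conjugate $f^{**}+g^{**}$ on $X^{**}$. So (1) and (2) are equivalent. That (1) implies (3) is [19, Lemma 4.10].

For large $n$ the function $f_n$ is finite and continuous, $f_n\le f$, and $f_n^*=f^*$ on $nB_{X^*}$. Thus $f_n$ is upper slice convergent to $f$, and (3) implies (4).

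Assume (4). Let $z\in X^{**}$ and $\eta>(f+g)^*(y^*)$. Take $\rho>\|z\|$ such that the interior of $\rho B_X$ meets $\operatorname{dom}g$. For large $n$ we have $f_n+g+\delta_{\rho B_X}\ge\langle\cdot,y^*\rangle-\eta$. Two applications of (A) give

$$f^{**}(z)+g^{**}(z)\ge f_n^{**}(z)+g^{**}(z)\ge\langle z,y^*\rangle-\eta.$$

Hence $f^{**}+g^{**}\ge(f+g)^{**}$. The reverse inequality always holds, as one sees by adding affine minorants. ∎

**REMARK 2.1.** The two sides of (1.2) agree on $X$. By the inequality just mentioned, a proper pair therefore satisfies the closure condition whenever $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\subseteq X$.

Our notions are unaffected by a common translation or by adding constants, so we may normalise a function by $g(0)=0$. We then put

$$L_g:=\{x\in B_X\mid g(x)\le1\}.$$

**LEMMA 2.2.** *Let $g\in\Gamma(X)$ and $g(0)=0$. Every bounded set on which $g$ is bounded above lies in a positive multiple of $L_g$, and*

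$$\widetilde{L_g}\subseteq\operatorname{dom}g^{**}\subseteq\operatorname{cone}\widetilde{L_g}.$$

*In particular, $\operatorname{dom}g^{**}\subseteq X$ if and only if the level sets of $g$ are boundedly weakly compact.*

PROOF: By convexity, $x\in\max\{1,\|x\|,g(x)\}L_g$ for each $x\in\operatorname{dom}g$. This proves the first assertion. The first inclusion follows from weak* lower semicontinuity.

As $g$ has an affine minorant, the above maximum is at most $G(x):=g(x)+C(1+\|x\|)$ for a suitable $C>0$. By (A), $G^{**}$ is finite on $\operatorname{dom}g^{**}$, and clearly $G^{**}\ge1$. If $m>S(L_g,x^*)$, then $x^*\le mG$ on $X$, so $x^*\le mG^{**}$ on $X^{**}$. By separation, $z/G^{**}(z)\in\widetilde{L_g}$ for each $z\in\operatorname{dom}g^{**}$. ∎

The next lemma is a form of the triangular construction of James [13].

**LEMMA 2.3.** *Let $C_k\subseteq B_X$ and $z\in\bigcap_k\widetilde{C_k}\setminus X$. There are $c>0$, $b_k\in C_k$ and $\psi_n\in B_{X^*}$ with*

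$$\langle b_k,\psi_n\rangle\le0\quad(n\le k),\qquad\langle b_k,\psi_n\rangle\ge c\quad(n>k).\tag{2.1}$$

*Each $b_k$ may be required to lie in a weak\* neighbourhood of $z$ specified after $b_1,\dots,b_{k-1}$ have been chosen. The sequence $(b_k)$ has no weak cluster point in $X$.*

PROOF: Put $d:=d(z,X)$. For a finite-dimensional subspace $F\subseteq X$, the norm of $z$ on $F^\perp$ is $d(z,F)\ge d$. So at step $k$ there is $\theta_k\in X^*$ vanishing at $b_1,\dots,b_{k-1}$, with $\|\theta_k\|\le2/d$ and $\langle z,\theta_k\rangle=1$. Put $\psi_k:=(d/6)(\theta_1-2\theta_k)$, so that $\langle z,\psi_k\rangle<0$. Choose $b_k\in C_k$ in the specified neighbourhood, with $\langle b_k,\theta_1\rangle>1/2$ and $\langle b_k,\psi_n\rangle<0$ for $n\le k$. Then (2.1) holds with $c=d/12$.

A weak* cluster point $\psi$ of $(\psi_n)$ satisfies $\langle b_k,\psi\rangle\ge c$ for all $k$. A weak cluster point $b\in X$ of $(b_k)$ would thus have $\langle b,\psi\rangle\ge c$, although $\langle b,\psi_n\rangle\le0$ for all $n$. This is impossible. ∎

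**LEMMA 2.4.** *Let $g\in\Gamma(X)$ with $g(0)=0$, and let $b_k\in L_g$ and $\psi_n\in B_{X^*}$ satisfy (2.1). Let $A$ be a closed convex set containing $0$, such that $d(b_k,A)\to0$ and*

$$\limsup_n\,\langle x,\psi_n\rangle\le0\quad\text{for all }x\in A\cap\operatorname{dom}g.$$

*Then $(\delta_A,g)$ violates the closure condition.*

PROOF: Take weak* cluster points $\zeta\in X^{**}$ of $(b_k)$ and $\psi\in X^*$ of $(\psi_n)$. Then $\zeta\in\widetilde A\cap\widetilde{L_g}$, so $\delta_A^{**}(\zeta)+g^{**}(\zeta)\le1$. But $\langle\zeta,\psi\rangle\ge c$, while $\psi\le0$ on $A\cap\operatorname{dom}g$. Hence $(\delta_A+g)^{**}(\zeta)=+\infty$. ∎

## 3. NORMAL SEQUENCES AND THE CLOSURE CONDITION

We first identify the sequences that distinguish weakly qualified pairs from qualified ones.

**DEFINITION 3.1:** Let $(x_n^*)$ be a sequence of unit vectors in $X^*$.

1. It is *normal to* $g\in\Gamma(X)$ if it is weak* null and $S(L,x_n^*)\to0$ for every nonempty bounded set $L$ on which $g$ is bounded above.
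2. It is *conically null* if $\{x\mid\langle x,x_n^*\rangle\ge0\text{ for all large }n\}$ is dense in $X$.

When $g(0)=0$, it suffices in (1) to test $L=L_g$. A conically null sequence has $\liminf_n\langle x,x_n^*\rangle\ge0$ for every $x$, and so is weak* null. Both properties pass to subsequences.

The absence of normal sequences is a form of sequential normal compactness [9]. The second notion is a one-sided relative of the sequences used by Śliwa [17] for the separable quotient problem.

**LEMMA 3.1.** *Every weak\* null sequence of unit vectors in $X^*$ has a subsequence $(x_n^*)$ for which there is $e\in X$ with*

$$\|e\|\le2,\qquad\langle e,x_n^*\rangle\ge4^{-n}\quad\text{for all }n.\tag{3.1}$$

*If $X$ is separable, the subsequence may be taken conically null.*

PROOF: Select recursively terms $x_n^*$ and unit vectors $e_n$ with $|\langle e_k,x_n^*\rangle|\le4^{-n}/2$ for $k<n$, and $\langle e_n,x_n^*\rangle\ge2/3$. For $e:=6\sum_k4^{-k}e_k$ we get

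$$\langle e,x_n^*\rangle\ge6\cdot4^{-n}\left(\tfrac23-\tfrac13-\tfrac16\right)=4^{-n}.$$

If $(y_k)$ is dense in $X$, require also that $|\langle y_k,x_n^*\rangle|\le16^{-n}$ for $k\le n$. Then $\langle y_k+te,x_n^*\rangle$ is eventually positive for each $k$ and each $t>0$. ∎

**LEMMA 3.2.** *Let $(f,g)$ be weakly qualified but not qualified. Then there is a conically null sequence $(x_n^*)$, normal to $g$, such that $\langle z,x_n^*\rangle\to0$ for all $z\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$.*

PROOF: Assume $f(0)=g(0)=0$, and put

$$q(x^*):=S(L_g,x^*)+S(L_f,-x^*).$$

Both terms are nonnegative and weak* lower semicontinuous. The cone generated by $L_f-L_g$ equals that generated by $\operatorname{dom}f-\operatorname{dom}g$. It is dense, so $q$ vanishes only at $0$. It is not $X$, so by (B) the infimum of $q$ on the unit sphere is $0$.

Choose unit vectors with $q(x_n^*)\le16^{-n}$. Their only weak* cluster point is $0$, so they form a sequence normal to $g$. Pass to a subsequence satisfying (3.1); the bound on $q$ persists. For $x\in\lambda(L_f-L_g)$ and $\lambda,t>0$,

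$$\langle x+te,x_n^*\rangle\ge t4^{-n}-\lambda16^{-n}>0$$

eventually. Thus the sequence is conically null. Finally, $|\langle z,x_n^*\rangle|\le q(x_n^*)$ for $z\in\widetilde{L_f}\cap\widetilde{L_g}$, and Lemma 2.2 gives the last assertion. ∎

**THEOREM 3.3.** *For $g\in\Gamma(X)$ the following are equivalent:*

1. *every weakly qualified pair $(f,g)$ satisfies the closure condition;*
2. *every weakly qualified pair $(f,g)$ is either qualified or has $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\subseteq X$;*
3. *$g$ has the following property:*

> **(N)** *$\limsup_n\langle z,x_n^*\rangle<0$ for every $z\in\operatorname{dom}g^{**}\setminus X$ and every conically null sequence $(x_n^*)$ normal to $g$.*

*If $X$ is separable, the words "conically null" may be omitted from* (N).

PROOF: Lemma 3.2 shows that (3) implies (2). By (A) and Remark 2.1, (2) implies (1). The final assertion follows from Lemma 3.1.

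Suppose that (N) fails, and let $g(0)=0$. By Lemma 2.2 we may take the offending $z$ in $\widetilde{L_g}\setminus X$. Since $\langle z,x_n^*\rangle\le S(L_g,x_n^*)\to0$, we may pass to a subsequence with $\langle z,x_n^*\rangle\to0$.

Apply Lemma 2.3 with $C_k=L_g$, thinning the sequence as the recursion proceeds. At step $k$, first choose a later term, relabelled $x_k^*$, for which the numbers

$$S(L_g,x_k^*),\qquad|\langle z,x_k^*\rangle|,\qquad|\langle b_i,x_k^*\rangle|\quad(i<k)$$

are all less than $16^{-k}$. Then require $|\langle b_k,x_n^*\rangle|<16^{-n}$ for $n\le k$. We obtain (2.1) together with

$$S(L_g,x_n^*)\le16^{-n},\qquad|\langle b_k,x_n^*\rangle|\le16^{-n}\quad\text{for all }n,k.\tag{3.2}$$

These relations survive passage to a common subsequence of the indices, so we may assume (3.1) as well. Define

$$u_n:=x_n^*-\tfrac12\,8^{-n}\psi_n,\qquad A:=\{x\mid\langle x,u_n\rangle\ge-16^{-n}\text{ for all }n\}.$$

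Note that $0\in A$ and $\langle e,u_n\rangle\ge4^{-n}/2$.

If $\langle x,x_n^*\rangle\ge0$ eventually and $t>0$, then $\langle x+te,u_n\rangle>0$ eventually. A small positive multiple of $x+te$ then lies in $A$. Hence $\operatorname{cone}A$ is dense, and $(\delta_A,g)$ is weakly qualified.

By (2.1) and (3.2), $\langle b_k,u_n\rangle\ge-16^{-n}$ for $n\le k$, and $\langle b_k,u_n\rangle\ge-16^{-n}-8^{-n}$ for $n>k$. In the second case $2^{-k}\langle e,u_n\rangle\ge8^{-n}$. Therefore $b_k+2^{-k}e\in A$, and $d(b_k,A)\to0$.

Lastly, let $x\in A\cap\operatorname{dom}g$, say $x\in\lambda L_g$. Then

$$\tfrac12\,8^{-n}\langle x,\psi_n\rangle\le\langle x,x_n^*\rangle+16^{-n}\le(\lambda+1)16^{-n},$$

so $\limsup_n\langle x,\psi_n\rangle\le0$. By Lemma 2.4, (1) fails. ∎

**REMARK 3.1.** Suppose that $g$ is bounded above on a bounded set $L$, and that $L+H$ contains a ball for some compact $H$. This is a compactly epi-Lipschitz condition (compare [3]). Weak* null sequences tend to zero uniformly on $H$, so no sequence is normal to $g$, and (N) holds. Condition (4.5) of [19] puts the limit function in this situation. The closure hypothesis may therefore be deleted from [19, Theorem 4.11], whose proof shows without it that the limit domains meet.

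Removing the qualification adds one condition, which concerns supporting hyperplanes.

**THEOREM 3.4.** *A function $g\in\Gamma(X)$ is universal if and only if it satisfies* (N) *and the following:*

> **(F)** *If $x^*\ne0$ attains its maximum over $\operatorname{dom}g$ at $x$, then $\langle z,x^*\rangle<\langle x,x^*\rangle$ for every $z\in\operatorname{dom}g^{**}\setminus X$.*

PROOF: Assume (N) and (F), and let $(f,g)$ be proper, with $0$ in both domains. By Theorem 3.3 we need only consider the case where (1.3) fails. Some $x^*\ne0$ is then nonpositive on $\operatorname{dom}g$ and nonnegative on $\operatorname{dom}f$. It is nonnegative on $\operatorname{dom}f^{**}$, and by (F) it is negative on $\operatorname{dom}g^{**}\setminus X$. So Remark 2.1 applies.

Conversely, a universal function satisfies (N) by Theorem 3.3. Suppose that (F) fails. We may assume that $g(0)=0$, that $x^*\le0$ on $\operatorname{dom}g$, and that $\langle z,x^*\rangle=0$ for some $z\in\widetilde{L_g}\setminus X$. Rescale $x^*$ so that $\langle e,x^*\rangle=2$ for some unit vector $e$. Apply Lemma 2.3 with $C_k=L_g$, requiring $\langle b_k,x^*\rangle>-2^{-k}$. Put

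$$u_n:=x^*-2^{-n}\psi_n,\qquad A:=\{x\mid\langle x,u_n\rangle\ge0\text{ for all }n\}.$$

For all $n$ and $k$ we have $\langle e,u_n\rangle\ge1$ and $\langle b_k,u_n\rangle\ge-2^{1-k}$. Hence $b_k+2^{1-k}e\in A$. Also every $\psi_n$ is nonpositive on $A\cap\operatorname{dom}g$. By Lemma 2.4, $g$ is not universal. ∎

## 4. UNIVERSAL FUNCTIONS AND WEAK K-ANALYTICITY

We now ask when (N) can hold although both the points and the sequences it mentions exist. Recall that $X$ is a *Grothendieck space* if every weak* null sequence in $X^*$ is weakly null.

**LEMMA 4.1.** *If $X$ is not a Grothendieck space, there are a weak\* null sequence $(\varphi_k)$ in $B_{X^*}$ and a bounded sequence $(s_n)$ in $X$ with*

$$\langle s_n,\varphi_k\rangle\ge1\quad(k\le n),\qquad\langle s_n,\varphi_k\rangle=0\quad(k>n).\tag{4.1}$$

*The sequence $(\varphi_k/\|\varphi_k\|)$ is conically null.*

PROOF: There are a weak* null sequence $(y_m^*)$ in $\frac12B_{X^*}$ and $z\in X^{**}$ with $\langle z,y_m^*\rangle>2$ for all $m$. Given $s_1,\dots,s_{k-1}$, the distance from $y_m^*$ to their annihilator tends to $0$. Choose $m_k>m_{k-1}$ and $\varphi_k$ in that annihilator with $\|\varphi_k-y_{m_k}^*\|\le\min\{2^{-k},1/\|z\|\}$. Then $\langle z,\varphi_k\rangle>1$. Goldstine's theorem gives $s_k$ with $\|s_k\|\le\|z\|$ and $\langle s_k,\varphi_i\rangle>1$ for $i\le k$. This proves (4.1).

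Given $x\in X$, put

$$r_n:=\sup_{k\ge n}|\langle x,\varphi_k\rangle|,\qquad a_N:=\sum_{n\ge N}(r_n-r_{n+1})s_n.$$

Then $a_N\to0$, and $\langle a_N,\varphi_k\rangle\ge r_k$ for $k\ge N$. So $\langle x+a_N,\varphi_k\rangle\ge0$ for $k\ge N$. ∎

**LEMMA 4.2.** *If $Y$ is a closed subspace of infinite codimension in $X$, then $Y^\perp$ contains a conically null sequence.*

PROOF: Under a quotient map, dense sets have dense preimages. Conically null sequences therefore lift from quotients, and it suffices to find one for $E:=X/Y$. Lemma 4.1 does so unless $E$ is a Grothendieck space.

In that case $E$ has an infinite-dimensional separable quotient. If $E$ is reflexive, take the dual of a closed separable infinite-dimensional subspace of $E^*$. Otherwise $E^*$ is weakly sequentially complete and non-reflexive, so it contains $\ell^1$ by Rosenthal's theorem, and (D) applies. The dual of this separable quotient contains a weak* null sequence of unit vectors, and Lemma 3.1 finishes the proof. ∎

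The next lemma attaches to each point of $K_\alpha$ a convex combination of the $s_n$ that records $\alpha$. A weak* limit of averages of such pairs can leave $X\times X$ only if some weight escapes along $(s_n)$. For a related use of James sequences to build large convex sets with empty interior, see Matoušková and Stegall [15].

**LEMMA 4.3.** *Let $X$ be weakly K-analytic, let $(\varphi_k)$ and $(s_n)$ be as in Lemma 4.1, and write $\Lambda(u):=\limsup_n\langle s_n,u\rangle$ for $u\in X^*$. There is a bounded convex set $R\subseteq X\times X$ such that:*

1. *$(0,s_n)\in R$ for all $n$, and $|\langle x,\varphi_k\rangle|\le\langle v,\varphi_k\rangle$ for all $(x,v)\in R$ and all $k$;*
2. *$\sup_{(x,v)\in R}\langle\eta x+v,u\rangle\ge\eta\|u\|+\Lambda(u)$ for all $\eta>0$ and $u\in X^*$;*
3. *for each $(\xi,\zeta)\in\widetilde R\setminus(X\times X)$ there are $s\in X$ and $t>0$ with*

$$\langle\zeta,u\rangle\le\langle s,u\rangle+t\Lambda(u)\quad\text{for all }u\in X^*.\tag{4.2}$$

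PROOF: For $\alpha\in\mathbb N^{\mathbb N}$ put

$$s(\alpha):=\sum_{j\ge1}2^{-j}s_{\alpha_j},\qquad w_k(\alpha):=\sum_{j:\,\alpha_j\ge k}2^{-j}.$$

Then $w_k$ increases with $\alpha$, and $\langle s(\alpha),\varphi_k\rangle\ge w_k(\alpha)$ by (4.1).

Each $x\in B_X$ satisfies $|\langle x,\varphi_k\rangle|\le w_k(\alpha)$ for some $\alpha$ and all $k$. Indeed, take $\alpha$ strictly increasing, with $|\langle x,\varphi_k\rangle|\le2^{-j}$ for $k>\alpha_j$. If $j$ is the least index with $\alpha_j\ge k$, then $|\langle x,\varphi_k\rangle|\le2^{1-j}=w_k(\alpha)$.

Take the sets in (C), adjoin $0$, and form their closed absolutely convex hulls. These are weakly compact by Krein's theorem. Intersect the set of index $\alpha$ with

$$\{x\in B_X\mid|\langle x,\varphi_k\rangle|\le w_k(\alpha)\text{ for all }k\}.$$

We obtain an increasing family of absolutely convex weakly compact sets, again denoted by $K_\alpha$, whose union is $B_X$. Define

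$$R:=\operatorname{co}\{(x,s(\alpha))\mid\alpha\in\mathbb N^{\mathbb N},\ x\in K_\alpha\}.$$

Property (1) is immediate. For (2), let $x\in K_\alpha$ and $\varepsilon>0$. Choose $\beta\ge\alpha$ with $\langle s_{\beta_j},u\rangle>\Lambda(u)-\varepsilon$ for every $j$. Then $(x,s(\beta))\in R$ and $\langle s(\beta),u\rangle\ge\Lambda(u)-\varepsilon$. Now take the supremum over $x\in B_X$ and let $\varepsilon\to0$.

We turn to (3). Represent each point of $R$ as a finite convex combination

$$(x,v)=\sum_i c_i\,(x_i,s(\alpha^i)),\qquad x_i\in K_{\alpha^i}.\tag{4.3}$$

Then $v=\sum_n\lambda_ns_n$, where $\lambda_n:=\sum\{c_i2^{-j}\mid\alpha^i_j=n\}$ defines a probability vector. Take a net of such points converging weak* to $(\xi,\zeta)$. After passing to a subnet, each $\lambda_n$ converges, to $\mu_n$ say. Put $s:=\sum_n\mu_ns_n$ and $t:=1-\sum_n\mu_n\ge0$. For each $N$,

$$\langle v,u\rangle\le\sum_{n\le N}\lambda_n\langle s_n,u\rangle+\Big(1-\sum_{n\le N}\lambda_n\Big)\sup_{n>N}\langle s_n,u\rangle.$$

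Taking the limit along the net and then letting $N\to\infty$ gives (4.2).

It remains to show that $t=0$ forces $(\xi,\zeta)\in X\times X$. If $t=0$, then (4.2) gives $\zeta=s$. Fix $\varepsilon>0$, choose $\beta_j$ with $\sum_{n\le\beta_j}\mu_n>1-\varepsilon4^{-j}$, and put

$$C_m:=\bigcup\{K_\alpha\mid\alpha_j\le\beta_j\text{ for all }j\le m\}.$$

These sets decrease with $m$. Being directed unions, they are absolutely convex.

We claim that $\bigcap_m\widetilde{C_m}\subseteq X$. Otherwise Lemma 2.3 gives a sequence $b_m\in C_m$ with no weak cluster point. Write $b_m\in K_{\gamma^m}$, where $\gamma^m_j\le\beta_j$ for $m\ge j$. Then $\gamma:=\sup_m\gamma^m$ has finite coordinates, and all the $b_m$ lie in the weakly compact set $K_\gamma$. This contradiction proves the claim.

Fix $m$. Eventually along the net we have, for every $j\le m$,

$$2^{-j}\sum\{c_i\mid\alpha^i_j>\beta_j\}\le\sum_{n>\beta_j}\lambda_n<\varepsilon4^{-j}.$$

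The terms of (4.3) with $x_i\notin C_m$ then have total weight less than $\varepsilon$, so $x\in C_m+\varepsilon B_X$. Thus $\xi\in\widetilde{C_m}+\varepsilon B_{X^{**}}$ for every $m$. Weak* compactness and the claim give $d(\xi,X)\le\varepsilon$. Since $\varepsilon$ was arbitrary, $\xi\in X$. ∎

**THEOREM 4.4.** *For a Banach space $X$ the following are equivalent:*

1. *$X$ is non-reflexive and weakly K-analytic;*
2. *some universal $g\in\Gamma(X)$ has no point of continuity and has $\operatorname{dom}g^{**}\not\subseteq X$;*
3. *there is $g\in\Gamma(X)$ with $\operatorname{dom}g^{**}\not\subseteq X$ such that all weakly qualified pairs $(f,g)$ satisfy the closure condition, but not all of them are qualified.*

*In (2), $g$ may be taken to have bounded domain.*

PROOF: *(1) implies (2).* A Grothendieck space with weak* sequentially compact dual ball is reflexive, by the Eberlein–Šmulian theorem. So by (C), $X$ is not a Grothendieck space, and Lemmas 4.1 and 4.3 apply. Put $\eta_m:=1-2^{-m}$ and

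$$D_m:=\{\eta_mx+v\mid(x,v)\in R\},\qquad D:=\overline{\Big\{\sum_{m\ge1}2^{-m}d_m\ \Big|\ d_m\in D_m\Big\}}.$$

The set $D$ is closed, bounded and convex. It contains every $s_n$, as does each $D_m$. By Lemma 4.3(2),

$$S(D,u)=\sum_m2^{-m}S(D_m,u)\ge\Lambda(u)+\tfrac12\|u\|.\tag{4.4}$$

Each $\varphi_k$ is nonnegative on $D$, by Lemma 4.3(1). As $(\varphi_k)$ is weak* null with norms bounded away from zero, $D$ has empty interior. A weak* cluster point of $(s_n)$ takes a value at least $1$ at every $\varphi_k$, and so lies outside $X$. Hence $D$ is not weakly compact.

Let $(x_n^*)$ be a weak* null sequence of unit vectors with $S(D,x_n^*)\to0$. We show that

$$\limsup_n\,\langle z,x_n^*\rangle<0\quad\text{for all }z\in\widetilde D\setminus X.\tag{4.5}$$

The numbers $S(D_m,x_n^*)-\langle s_1,x_n^*\rangle$ are nonnegative, so the equality in (4.4) gives $S(D_m,x_n^*)\to0$ for each $m$. The inequality in (4.4) gives $\limsup_n\Lambda(x_n^*)\le-1/2$.

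By compactness of $\widetilde R^{\,\mathbb N}$, any $z\in\widetilde D$ can be written as

$$z=\sum_m2^{-m}z_m,\qquad z_m=\eta_m\xi_m+\zeta_m,\qquad(\xi_m,\zeta_m)\in\widetilde R.$$

Since $z_m\in\widetilde{D_m}$, we have $\limsup_n\langle z_m,x_n^*\rangle\le0$ for every $m$. If $z\notin X$, some $(\xi_m,\zeta_m)$ lies outside $X\times X$. For this $m$, (4.2) gives $\limsup_n\langle\zeta_m,x_n^*\rangle\le-t/2<0$. With $\theta:=\eta_m/\eta_{m+1}<1$,

$$z_m=\theta\,(\eta_{m+1}\xi_m+\zeta_m)+(1-\theta)\zeta_m,$$

and $\eta_{m+1}\xi_m+\zeta_m\in\widetilde{D_{m+1}}$. So $\limsup_n\langle z_m,x_n^*\rangle<0$. The terms $z_m$ are uniformly bounded, and summing gives (4.5).

Now put $b:=\sum_n2^{-n}s_n\in D$. If $u\ne0$, then $\langle s_n,u\rangle\le S(D,u)$ for all $n$, with strict inequality for large $n$ by (4.4). Hence

$$\langle b,u\rangle<S(D,u)\quad\text{for all }u\ne0.\tag{4.6}$$

Let $p$ be the gauge of $D-b$, and define

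$$g(x):=\frac1{1-p(x-b)}\quad\text{if }p(x-b)<1,\qquad g(x):=+\infty\quad\text{otherwise}.$$

Then $g\in\Gamma(X)$, and

$$\operatorname{dom}g=\bigcup_{0\le r<1}\big(b+r(D-b)\big)\subseteq D,\qquad\{g\le2\}=\tfrac12(b+D).$$

So $g$ has bounded domain and no point of continuity, and $\operatorname{dom}g^{**}\not\subseteq X$.

Any sequence normal to $g$ has $S(D,x_n^*)\to0$, and $\operatorname{dom}g^{**}\subseteq\widetilde D$. Thus (4.5) gives (N). By (4.6), no nonzero functional attains its supremum over $\operatorname{dom}g$, so (F) holds too. Theorem 3.4 shows that $g$ is universal.

*(2) implies (3).* Let $g$ be as in (2), with $g(0)=0$. Lemmas 2.2 and 2.3 give a sequence $(b_k)$ in $L_g$ with no weak cluster point. Put $b:=\sum_k2^{-k}b_k\in L_g$.

Suppose that some $x^*\ne0$ attains its maximum over $\operatorname{dom}g$ at $b$. It takes the same value at every $b_k$, and hence at a weak* cluster point of $(b_k)$. That point lies in $\operatorname{dom}g^{**}\setminus X$, contrary to (F). By separation, $(\delta_{\{b\}},g)$ is therefore weakly qualified. By (B) it is not qualified.

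*(3) implies (1).* Clearly $X$ is not reflexive. Let $g$ be as in (3), with $g(0)=0$. It satisfies (N) by Theorem 3.3, and Lemma 3.2 supplies a conically null sequence $(x_n^*)$ normal to $g$. Put

$$K_\alpha:=\{x\in L_g\mid|\langle x,x_n^*\rangle|\le2^{-j}\text{ for all }j\text{ and all }n\ge\alpha_j\}.$$

These closed convex sets increase with $\alpha$ and cover $L_g$. Any $z\in\widetilde{K_\alpha}$ lies in $\operatorname{dom}g^{**}$ and has $\langle z,x_n^*\rangle\to0$. By (N), $z\in X$. So each $K_\alpha$ is weakly compact.

Let $Y$ be the closed linear span of $L_g$. A conically null sequence in $Y^\perp$ would be normal to $g$ and would vanish on $\operatorname{dom}g^{**}$, contradicting (N). By Lemma 4.2, $X=Y+F$ for some finite-dimensional subspace $F$.

For $k_m\in\mathbb N$ and $\alpha^m\in\mathbb N^{\mathbb N}$, consider the set

$$\bigcap_{m\ge1}\Big[k_m\big(K_{\alpha^m}-K_{\alpha^m}+B_F\big)+\tfrac1mB_X\Big].$$

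It is bounded and weakly closed. Its weak* closure lies within $1/m$ of $X$ for every $m$, so it is weakly compact. These sets cover $X$, because $\operatorname{cone}(L_g-L_g+B_F)$ is dense. They increase with their countably many integer parameters, which we may list as a single element of $\mathbb N^{\mathbb N}$. By (C), $X$ is weakly K-analytic. ∎

**COROLLARY 4.5.** *Suppose that $X$ is not weakly K-analytic. Then $g\in\Gamma(X)$ is universal if and only if either its level sets are boundedly weakly compact, or it has a point of continuity and satisfies* (F).

PROOF: Necessity follows from Theorems 3.4 and 4.4 with Lemma 2.2. For sufficiency, use Remark 2.1 in the first case, and Remark 3.1 with Theorem 3.4 in the second. ∎

This applies to $\ell^\infty$, $L^\infty[0,1]$ and the space of measures on $[0,1]$, none of which is weakly Lindelöf.

**REMARK 4.1.** If $\operatorname{dom}g$ is bounded and $(f,g)$ is proper, then $f^*\square g^*$ is norm continuous. The closure condition then says that it equals $(f+g)^*$. So the function constructed in Theorem 4.4 has no Fenchel duality gap with any $f\in\Gamma(X)$ whose domain meets its own.

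## 5. APPLICATIONS IN $\ell^1$

The control problem of [19, Section 5] involves constraint sets of the form

$$C=\{x\in\ell^1\mid-p_i\le x_i\le q_i\text{ for all }i\}.$$

After translating a nonempty set of this form, we may assume $p_i,q_i\in[0,+\infty]$. For these sets (N) holds only vacuously.

**COROLLARY 5.1.** *Every weakly qualified pair $(f,\delta_C)$ satisfies the closure condition if and only if either $\liminf_i\min\{p_i,q_i\}>0$, or $\sum_{i\ge N}(p_i+q_i)<\infty$ for some $N$.*

PROOF: In the first case $C$ contains a ball of a closed subspace of finite codimension, and Remark 3.1 applies. In the second case $C$ is boundedly compact.

If both fail, choose finite sets $I_k$ and indices $i_k$ with $I_1<i_1<I_2<i_2<\cdots$, such that $\min\{p_{i_k},q_{i_k}\}\to0$ and $\sum_{i\in I_k}(p_i+q_i)\ge2$. Then $C$ contains a unit vector $b_k$ supported on $I_k$. With suitable signs, the coordinate functionals of index $i_n$ form a sequence normal to $\delta_C$. They vanish at every weak* cluster point of $(b_k)$, and such points lie in $\widetilde C\setminus\ell^1$. So (N) fails. ∎

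Constraints on tail sums behave differently. They give an explicit set for which (N) holds non-vacuously.

**COROLLARY 5.2.** *Let*

$$D:=\Big\{x\in\ell^1\ \Big|\ \Big(\sum_{i\ge n}|x_i|\Big)^2\le\sum_{i\ge n}x_i\ \text{ for all }n\Big\}.$$

*This closed bounded convex set is not weakly compact, and $D+H$ has empty interior for every compact $H$. Nevertheless, every weakly qualified pair $(f,\delta_D)$ satisfies the closure condition.*

PROOF: The set $D$ lies in the unit ball and contains the unit vectors $e_k$, so it is not weakly compact. The functionals $-\mathbf 1_{[n,\infty)}$ form a sequence normal to $\delta_D$. By Remark 3.1, no $D+H$ contains a ball.

Let $u\in\ell^\infty$ have $\|u\|=1$ and $S(D,u)\le t^2$, where $0<t\le1/9$. Then $u_k\le t^2$ for all $k$, so $\inf_iu_i=-1$. For $i<k$ the vector $t(e_k-e_i)+9t^2e_k$ belongs to $D$, which gives $u_k\le u_i+10t$. Hence

$$\limsup_k|u_k+1|\le10t.\tag{5.1}$$

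Write $z\in\widetilde D\setminus\ell^1$ as $z=x+\nu$, with $x\in\ell^1$ and $0\ne\nu\in c_0^\perp$. Let $Q_n$ be the projection onto the coordinates $i\ge n$. By weak* lower semicontinuity,

$$\|Q_nx+\nu\|^2\le\langle z,\mathbf 1_{[n,\infty)}\rangle.$$

Letting $n\to\infty$ gives $\|\nu\|^2\le\langle\nu,\mathbf 1\rangle$. For any sequence $(x_n^*)$ normal to $\delta_D$, (5.1) now yields

$$\langle z,x_n^*\rangle\longrightarrow-\langle\nu,\mathbf 1\rangle\le-\|\nu\|^2<0.$$

Thus (N) holds, and Theorem 3.3 applies. ∎
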